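# Agnostic Sample Compression for Squared Loss Below the Fat-Shattering Dimension: Hilbert Balls Have Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang, and Wang proved that every bounded class has an $\alpha$-approximate agnostic compression scheme for squared loss whose size is nearly linear in its fat-shattering dimension at a scale proportional to $\alpha$. We ask how much of this size a given class actually needs. For linear functionals of norm at most $R$ on the unit ball of an infinite-dimensional Hilbert space, that dimension has order $R^2/\alpha^2$. We show that the optimal size is $R^2/\alpha^{3/2}$, up to the square root of a logarithm. The upper bound has no logarithmic factor. The lower bound holds for arbitrary deterministic decoders and rests on a Ramsey-type symmetrization. It needs very high dimension, since $O(R^2/\alpha+\log N)$ bits suffice in $\mathbb R^N$. For general classes with values bounded away from the ends of the label range and fat-shattering exponent $q\ge2$, the possible compression exponents are exactly $[q-1,q]$. Hölder classes attain the lower endpoint. For average power loss with $p>1$, the exponent of the Hilbert ball is $1+1/\min\{p,2\}$.

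## 1 Introduction

A sample compression scheme describes a predictor by a few training observations and a few bits (Littlestone and Warmuth, 1986). In agnostic regression, the labels are arbitrary, and the predictor must have empirical loss within $\alpha$ of the best in a class $\mathcal F$. Zhang, Yang, and Wang (2026) obtained total size $O(\operatorname{fat}(\mathcal F,c\alpha)\log^3(2/\alpha))$ for squared loss, answering a question of Attias et al. (2024).

Two scales appear in their paper. The upper bound treats squared loss as a Lipschitz function and approximates a target to precision $\alpha$. The lower bound, for constant functions, uses the curvature of the loss, and there precision $\sqrt\alpha$ is enough. We ask which scale governs the compression size of a rich class.

The basic test case is norm-bounded kernel regression. For the unit ball of a Hilbert space, the fat-shattering dimensions at the two scales have orders $\alpha^{-2}$ and $\alpha^{-1}$. We prove that the optimal size is essentially their geometric mean. We also determine how far the compression size of a general class can fall below its fat-shattering dimension.

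### 1.1 Main Results

*The optimal size for a Hilbert ball.* Let $\mathcal X$ be the closed unit ball of a real Hilbert space $\mathbb H$, let labels lie in $[-1,1]$, and put
$$\mathcal F_R=\{x\mapsto\langle w,x\rangle:\|w\|\le R\}.$$
Write $\mathsf K(\mathcal F,\alpha)$ for the least worst-case number of observations plus bits in a deterministic $\alpha$-approximate agnostic scheme for squared loss. Section 3 specifies the model.

**Theorem 1 (Compression of a Hilbert ball).** *There are universal constants $c,\alpha_0>0$ with the following property. Let $\dim\mathbb H=\infty$, $R\ge1$, $0<\alpha\le\alpha_0$, and $Q=R^2\alpha^{-3/2}$. Then*
$$\frac{cQ}{\sqrt{\ln Q}}\le \mathsf K(\mathcal F_R,\alpha)\le 221\,Q .$$
*Moreover, a scheme using at most $b$ bits must retain at least $cQ/\sqrt{\ln(Q+b)}$ observations on some sample. The upper bound holds in every dimension and for all $0<\alpha\le1$.*

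Our decoder uses only inner products, so the upper bound applies to every kernel bounded by one. The lower bound assumes no linearity, continuity, or measurability of the decoder.

*The role of the ambient dimension.* A decoder that can use coordinates does better when there are not too many of them.

**Theorem 2 (Finite dimension).** *If $\mathbb H=\mathbb R^N$, $R\ge1$, and $0<\alpha\le1$, then $\mathsf K(\mathcal F_R,\alpha)=O(R^2/\alpha+\log N)$. The scheme retains no observations.*

Every $m\times m$ Gram matrix can be realized in $\mathbb R^m$, and our hard samples have polynomial length. Their Gram matrices alone therefore cannot explain Theorem 1. The samples must be placed in $\mathbb H$ in a way that depends on the decoder.

*What fat-shattering determines.* The notation $\widetilde\Theta$ hides powers of $\log(1/\alpha)$ and constants depending on the class.

**Theorem 3 (The range of compression exponents).**

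1. *If $\mathcal F\subseteq[-\frac12,\frac12]^{\mathcal X}$ is nonempty and $d=\operatorname{fat}(\mathcal F,4\alpha)<\infty$, then $\mathsf K(\mathcal F,\alpha)\ge 2\alpha d/\ln(2d+3)$.*
2. *Let $0<s\le1$ and $q=N/s\ge2$. The class of functions $f:[0,1]^N\to[-\frac12,\frac12]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty^s$ has fat-shattering dimension $\Theta(t^{-q})$ as $t\to0$ and compression size $\widetilde\Theta(\alpha^{-(q-1)})$.*
3. *For every $q\ge2$ and $\omega\in[q-1,q]$, some class with values in $[-\frac12,\frac12]$ has fat-shattering dimension $\Theta(t^{-q})$ and compression size $\widetilde\Theta(\alpha^{-\omega})$.*

Part 1 and the bound of Zhang, Yang, and Wang exclude all other exponents for such classes. At $q=2$, Lipschitz functions on the square have exponent $1$, the Hilbert ball has exponent $3/2$, and the worst class has exponent $2$.

*Extension to average power loss.* For $1<p<\infty$, Corollary 11 gives both bounds of Theorem 1 with $Q=R^2\alpha^{-1-1/\min\{p,2\}}$ and constants depending on $p$.

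### 1.2 Proof Overview

Curvature lets an unbiased random approximation pay only for its variance. A regularized minimizer is a combination of sample inputs with total coefficient mass $W=O(R^2/\alpha)$. Sampling $n$ terms of this combination gives variance at most $W^2/n$, which is too large. We first retain up to $n$ pivot inputs, after which every residual input has mean squared inner product at most $1/n$ with the sample. We encode the component of the minimizer in the span of the pivots directly and sample only the remainder. The variance falls to about $W^2/n^2$, which equals $\alpha$ when $n$ has order $R^2\alpha^{-3/2}$ (Section 4).

For the lower bound, consider inputs $z_i+\beta y_ie_0$. Here $e_0$ is a unit vector, $\beta$ has order $\alpha/R$, and $z_i$ is Gaussian noise in $D$ further dimensions. The functional $Re_0$ improves on the zero predictor by order $\alpha$. A decoder limited to inner products sees a signal of size $\beta^2$ under noise of size $D^{-1/2}$. When $D$ is slightly larger than the number $k$ of retained inputs, it cannot cancel the noise, and it gains only $O(kD\beta^4)$. A gain of $\alpha$ then requires $k$ to be about $R^2\alpha^{-3/2}$.

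The main work is to impose this limitation on an arbitrary decoder. We build inputs from many blocks. Most blocks are permuted copies of the original vectors and preserve the signal. The remaining blocks are chosen to make the decoder's predictions invariant under simultaneous coordinate permutations. Friedgut's junta theorem shows that a few blocks can steer a prediction, and the Hales–Jewett theorem makes the required choices compatible (Section 5).

## 2 Related Work

*Compression for regression.* David, Moran, and Yehudayoff (2016) converted learners into approximate compression schemes. Hanneke, Kontorovich, and Sadigurschi (2019) and Attias et al. (2024) gave boosting schemes involving the dual fat-shattering dimension, which Zhang, Yang, and Wang (2026) removed for average loss. For the unit Hilbert ball, the best of these results give $\widetilde O(\alpha^{-2})$. For the classes in Theorem 3(2), they give $\widetilde O(\alpha^{-q})$. Attias et al. also obtained size $O(N\log(p/\alpha))$ for linear regression in $\mathbb R^N$. The near-quadratic schemes for VC classes of Cai et al. (2026) transfer to regression through the pseudo-dimension (Attias, Hanneke, and Ramaswami, 2025). That dimension is infinite for the classes in Theorems 1 and 3(2).

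*Sparse kernel predictors and sketches.* Bach (2013) and Rudi, Camoriano, and Rosasco (2015) bound the number of Nyström centers by an effective dimension under statistical assumptions. Della Vecchia et al. (2020) treat general convex Lipschitz losses. Without eigenvalue decay, their general bound uses order $\alpha^{-2}$ centers. Cesa-Bianchi, Mansour, and Shamir (2015) prove lower bounds for learners with restricted access to the kernel matrix. Our compressor sees the whole sample, and its decoder need not produce a kernel expansion.

Our construction combines greedy pivoting (Smola and Schölkopf, 2000) with Maurey's sampling argument (Pisier, 1981). Treating a dominant subspace separately and sampling the remainder is also the idea of the trace estimator of Meyer et al. (2021). Theorem 2 adapts the sketch of Alon, Matias, and Szegedy (1999) and is close to compressed least squares (Maillard and Munos, 2009). We include it to delimit the lower bound.

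*Ramsey arguments.* Using Ramsey theory to simplify an arbitrary algorithm goes back to Yao (1981). Alon et al. (2019) applied this method to private learning. Frankl and Rödl (1990) proved a Ramsey theorem for simplices under colorings of points. The corresponding question for tuples was raised by Kechris, Pestov, and Todorcevic and by Nguyen Van Thé; see Hubička and Konečný (2025, Question 8.4). We need only an approximate statement in which each sample position has its own embedding, and we prove it directly. Its use of Russo's formula followed by the junta theorem is borrowed from Dinur and Safra (2005).

## 3 Setting and Conventions

For a sample $S=((x_i,y_i))_{i=1}^m$ with $m\ge1$ and labels in $[-1,1]$, let
$$L_p(f,S)=\frac1m\sum_{i=1}^m|f(x_i)-y_i|^p,\qquad \operatorname{opt}_p(S)=\inf_{f\in\mathcal F}L_p(f,S).$$
Rescaling the labels to $[0,1]$ changes only constants.

**Definition 4 (Compression model).** A compressor maps $S$ to a subsequence $S'$ and a bit string $B$. A decoder $\rho$ maps $(S',B)$ to a function $\mathcal X\to[-1,1]$. The scheme is *$\alpha$-approximate for $L_p$* if $L_p(\rho(S',B),S)\le\operatorname{opt}_p(S)+\alpha$ for every $S$. Its size is the supremum of $|S'|+|B|$.

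Clipping to $[-1,1]$ never increases loss, so the range restriction costs nothing. All our lower bounds also allow $S'$ to be an arbitrary sequence of observations from $S$.

Points $x_1,\dots,x_d$ are *$t$-shattered* if there are thresholds $r_i$ such that each $\epsilon\in\{\pm1\}^d$ has an $f\in\mathcal F$ with $\epsilon_i(f(x_i)-r_i)\ge t$ for all $i$. The largest such $d$ is $\operatorname{fat}(\mathcal F,t)$. It is standard that $\operatorname{fat}(\mathcal F_R,t)=\min\{\dim\mathbb H,\lfloor R^2/t^2\rfloor\}$.

*Fixed notation.* For $1<p<\infty$, put
$$\bar p=\min\{p,2\},\qquad A_p=p2^{p-1},\qquad Q=R^2\alpha^{-1-1/\bar p}.$$
Let $\ell(t)=|t|^p$ for $|t|\le2$ and $\ell(t)=2^p+A_p(|t|-2)$ otherwise. This function is convex and differentiable, with $|\ell'|\le A_p$. For a fixed sample, write
$$\tilde L(w)=\frac1m\sum_i\ell(\langle w,x_i\rangle-y_i),\qquad \|v\|_S^2=\frac1m\sum_i\langle v,x_i\rangle^2 .$$
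Since $\min\{|t|,2\}^p\le\ell(t)\le|t|^p$,
$$L_p(\operatorname{clip}\langle w,\cdot\rangle,S)\le\tilde L(w)\le L_p(\langle w,\cdot\rangle,S).\tag{1}$$
Theorem 1 needs only $p=2$.

## 4 The Construction, Stage by Stage

The construction has one integer parameter $n$. For squared loss we take $n=\lceil16Q\rceil$. Appendix B proves the three propositions below.

### 4.1 Choose a Regularized Target

Put $\lambda=\alpha/(4R^2)$ and $W=2A_pR^2/\alpha$. Let $w^*$ minimize $\tilde L(w)+\lambda\|w\|^2$ subject to $\|w\|\le R$.

**Proposition 5 (A target with bounded coefficients).** *We have $\tilde L(w^*)\le\operatorname{opt}_p(S)+\alpha/4$ and $w^*\in W\operatorname{conv}\{\pm x_1,\dots,\pm x_m\}$.*

Regularization supplies the coefficient bound, which an unregularized minimizer need not satisfy.

### 4.2 Remove the Dominant Directions

**Proposition 6 (Pivot inputs).** *There are at most $n$ linearly independent sample inputs such that the orthogonal projection $\Pi$ onto their span satisfies $\|x_i-\Pi x_i\|_S^2\le1/n$ for every $i$.*

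We call these inputs *pivots*. Let $b_1,\dots,b_d$ be their Gram–Schmidt basis, taken in sample order.

### 4.3 Round One Component and Sample the Other

Put $\theta=R/\sqrt n$. Independently round each $\langle w^*,b_s\rangle/\theta$ to a neighboring integer $j_s$, preserving its mean. Draw independent $\xi_1,\dots,\xi_n\in\{\pm x_i\}$ with mean $w^*/W$, and define
$$\hat w=\theta\sum_{s=1}^d j_sb_s+\frac Wn\sum_{t=1}^n(\xi_t-\Pi\xi_t).\tag{2}$$

**Proposition 7 (An unbiased vector with a short code).** *The vector in (2) satisfies*
$$\mathbb E\hat w=w^*,\qquad \mathbb E\|\hat w-w^*\|_S^2\le\frac{R^2}{4n}+\frac{W^2}{n^2}.$$
*Every outcome can be recovered exactly from at most $2n$ original observations and $11n$ bits.*

### 4.4 Collect the Guarantees

For $p=2$, the derivative $\ell'$ is $2$-Lipschitz, so $\ell(t+u)\le\ell(t)+\ell'(t)u+u^2$. Unbiasedness removes the linear term. With $W=8R^2/\alpha$ and $n\ge16Q$,
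$$\mathbb E\tilde L(\hat w)\le\operatorname{opt}_2(S)+\frac\alpha4+\frac\alpha{64}+\frac\alpha4 .$$
The compressor chooses an outcome of least surrogate loss among the finitely many possibilities, breaking ties by a fixed rule. The decoder outputs $\operatorname{clip}\langle\hat w,\cdot\rangle$. By (1), this deterministic scheme is $\alpha$-approximate. Its size is at most $13n\le221Q$.

## 5 A Lower Bound for Every Decoder

### 5.1 Make a Coloring Symmetric

Let a finite group $\Gamma$ act on a finite set $\Lambda$, fixing a distinguished element $0$. It acts entrywise on the alphabet $\mathcal A=\Lambda^m$. A map $\phi:\mathcal A\to\mathcal A$ is *local* if $\phi(Z)_i$ depends only on $i$ and $Z_i$.

An *encoding of length $M$* is a map $\Phi=(\phi_1,\dots,\phi_M):\mathcal A\to\mathcal A^M$ whose components are local. Position $t$ is *faithful* if there is $\sigma_t\in\Gamma$ with $\phi_t(Z)=\sigma_tZ$ for all $Z$. The *defect* of $\Phi$ is the fraction of positions that are not faithful.

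**Proposition 8 (Symmetrization).** *For every integer $r\ge1$ and $\varepsilon\in(0,1)$, there is $M$ such that every coloring $c:\mathcal A^M\to[r]$ admits an encoding $\Phi$ of defect at most $\varepsilon$ for which $c\circ\Phi$ is constant on each $\Gamma$-orbit.*

In the application, a letter lists the $m$ sample inputs, and a color lists the decoder's rounded predictions. Locality ensures that each new input depends only on the corresponding old input.

### 5.2 Reduce the Decoder to Inner Products

Fix $m,k,b$ and $\beta>0$. An *instance* is a pair $(G,y)$, where $y\in\{-1,0,1\}^m$ and $G$ is a symmetric $m\times m$ matrix with unit diagonal, entries in $\frac1{4m}\mathbb Z$, and $G\succeq\beta^2yy^\top$. There are finitely many instances.

An *index code* $(I,B)$ consists of a sequence of at most $k$ indices and a string of at most $b$ bits. A *Gram decoder* specifies a prediction $h_{I,B,j}\in[-1,1]$ for each index code and each $j\in[m]$. This prediction may depend on the instance only through $(y_i)_{i\in I}$ and the principal submatrix of $G$ on $I\cup\{j\}$. The loss of an index code is $m^{-1}\sum_j|h_{I,B,j}-y_j|^p$.

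**Proposition 9 (Reduction to Gram decoders).** *Let $\dim\mathbb H=\infty$, $R\ge1$, and $\alpha\le1/100$. Suppose $\mathcal F_R$ has an $\alpha$-approximate scheme for $L_p$ using at most $k$ observations and $b$ bits. There is $\beta\in(0,50\alpha/R]$ such that, for every $m$, some Gram decoder has on each instance an index code of loss at most*
$$\frac{1-10\alpha}{m}\sum_j|y_j|+2\alpha .$$

### 5.3 Hide the Signal Direction

**Proposition 10 (A hard instance).** *There are $c_p,\alpha_p>0$, depending only on $p$, such that the following holds. Let $R\ge1$, $\alpha\le\alpha_p$, $0<\beta\le50\alpha/R$, $k\le c_pQ/\sqrt{\ln(Q+b)}$, and $m=\lceil(Q+b)^4\rceil$. Every Gram decoder has an instance with $m^{-1}\sum_j|y_j|\le\frac23+\alpha$ on which every index code has loss at least $\frac23-3\alpha$.*

The two conclusions are incompatible, because
$$(1-10\alpha)\left(\tfrac23+\alpha\right)+2\alpha\le\tfrac23-\tfrac{11}3\alpha .$$
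Thus, for small $\alpha$, every scheme satisfies
$$k>c_pQ/\sqrt{\ln(Q+b)}.\tag{3}$$
A scheme of total size at most $Q$ has $b\le Q$. Hence (3) also gives the bound on total size, completing the proof of Theorem 1.

## 6 Extension to Average Power Loss

**Corollary 11.** *For $1<p<\infty$, Theorem 1 holds for $L_p$ with $Q=R^2\alpha^{-1-1/\min\{p,2\}}$ and with $c,\alpha_0,221$ replaced by constants depending only on $p$.*

The lower bound is (3). For the upper bound, the variance in Proposition 7 must be of order $\alpha^{2/\bar p}$. Appendix B.4 checks the parameters. The exponent approaches the fat-shattering exponent $2$ as $p\downarrow1$ and equals $3/2$ for all $p\ge2$.

## 7 Conclusion

For classes bounded away from the ends of the label range, curvature can reduce compression size below the fat-shattering dimension by a factor of about $1/\alpha$, and no more. Hölder classes with $q\ge2$ obtain the full saving. An infinite-dimensional Hilbert ball obtains its square root, and no deterministic decoder improves this by more than a logarithmic factor.

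The factor $\sqrt{\ln Q}$ in Theorem 1 remains open. So does the dimension at which the exponent changes. Theorem 2 shows that size $\widetilde\Omega(Q)$ requires dimension $\exp(\widetilde\Omega(Q))$, while our proof uses a far larger one.

## References

- N. Alon, L. Babai, A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- N. Alon, R. Livni, M. Malliaris, S. Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- N. Alon, Y. Matias, M. Szegedy (1999). The space complexity of approximating the frequency moments. *JCSS*.
- I. Attias, S. Hanneke, A. Kontorovich, M. Sadigurschi (2024). Agnostic sample compression schemes for regression. *ICML*.
- I. Attias, S. Hanneke, A. Ramaswami (2025). Sample compression scheme reductions. arXiv:2410.13012.
- F. Bach (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.
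- Y. Cai et al. (2026). Near-quadratic sample compression for all VC classes. arXiv:2611.25011.
- N. Cesa-Bianchi, Y. Mansour, O. Shamir (2015). On the complexity of learning with kernels. *COLT*.
- O. David, S. Moran, A. Yehudayoff (2016). Supervised learning through the lens of compression. *NIPS*.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- A. Della Vecchia, E. De Vito, J. Mourtada, L. Rosasco (2020). The Nyström method for convex loss functions. arXiv:2006.10016.
- I. Dinur, S. Safra (2005). On the hardness of approximating minimum vertex cover. *Ann. Math.*
- P. Frankl, V. Rödl (1990). A partition property of simplices in Euclidean space. *JAMS*.
- E. Friedgut (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*.
- A. Hales, R. Jewett (1963). Regularity and positional games. *Trans. AMS*.
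- S. Hanneke, A. Kontorovich, M. Sadigurschi (2019). Sample compression for real-valued learners. *ALT*.
- J. Hubička, M. Konečný (2025). Twenty years of Nešetřil's classification programme of Ramsey classes. arXiv:2501.17293.
- N. Littlestone, M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- O. Maillard, R. Munos (2009). Compressed least-squares regression. *NIPS*.
- R. Meyer, C. Musco, C. Musco, D. Woodruff (2021). Hutch++: Optimal stochastic trace estimation. *SOSA*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- A. Rudi, R. Camoriano, L. Rosasco (2015). Less is more: Nyström computational regularization. *NIPS*.
- A. Smola, B. Schölkopf (2000). Sparse greedy matrix approximation for machine learning. *ICML*.
- A. Yao (1981). Should tables be sorted? *JACM*.
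- G. Zhang, Z. Yang, X. Wang (2026). An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696.

## Appendix A. Proof Roadmap and External Inputs

| Appendix | Results proved | External inputs |
|---|---|---|
| B | Propositions 5–7; upper bound in Corollary 11 | None |
| C | Proposition 8 | E1, E2 |
| D | Proposition 9 (from Proposition 8); Proposition 10 | E3 |
| E | Theorems 2 and 3 | E4, E5 |

Besides elementary facts such as Hoeffding's inequality and the Sauer–Shelah lemma, we use the following.

**E1 (Hales and Jewett, 1963).** For a finite set $\mathcal B$ and a finite number of colors, there is $H$ such that every coloring of $\mathcal B^H$ has a monochromatic line $\{w(Z):Z\in\mathcal B\}$. Here $w(Z)_h=Z$ on a nonempty set of *active* coordinates $h$, and the other coordinates do not depend on $Z$.

**E2 (Friedgut, 1998; O'Donnell, 2014, Section 10.3).** For $\zeta,\Theta,\eta>0$ there is $K$ with the following property. Let $\Omega$ be a finite probability space whose atoms have mass at least $\zeta$, and let $P$ be finite. If $f:\Omega^P\to\{0,1\}$ has total influence $\sum_t\mathbb E\operatorname{Var}_t f\le\Theta$, then some function of at most $K$ coordinates differs from $f$ with probability at most $\eta$.

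**E3 (Gaussian facts).** For $k\le D$, the least singular value of a standard Gaussian $k\times D$ matrix is below $\sqrt D-\sqrt k-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, $\Pr(\chi_D^2>2D)\le e^{-D/8}$. The signs of two standard Gaussians with correlation $u$ have correlation $\frac2\pi\arcsin u$.

**E4 (Alon, Babai, and Itai, 1986).** One can generate $n$ four-wise independent uniform signs from $O(\log 2n)$ uniform bits.

**E5 (Zhang, Yang, and Wang, 2026, Theorem 1, rescaled).** There are universal $C,c>0$ such that $\mathsf K(\mathcal F,\alpha)\le C\operatorname{fat}(\mathcal F,c\alpha)\ln^3(2/\alpha)$ for all nonempty $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $0<\alpha\le1$.

## Appendix B. From the Regularized Target to a Short Code

For orthonormal vectors $e_1,\dots,e_d$, Bessel's inequality gives
$$\sum_s\|e_s\|_S^2\le\frac1m\sum_i\|x_i\|^2\le1.\tag{4}$$

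### B.1 Proof of Proposition 5

Projection onto the span of the sample preserves $\tilde L$ and does not increase the norm. The minimizer therefore exists by compactness, and it is unique by strict convexity. The loss bound follows from (1) and $\lambda R^2=\alpha/4$.

The optimality condition on the ball gives $\nu\ge0$ with
$$\frac1m\sum_i\ell'(\langle w^*,x_i\rangle-y_i)\,x_i+2(\lambda+\nu)w^*=0.$$
This expresses $w^*$ as a combination of the $x_i$ with total absolute coefficient at most $A_p/(2\lambda)=W$. ∎

### B.2 Proof of Proposition 6

Begin with no pivots. While some residual has $\|x_i-\Pi x_i\|_S^2>1/n$, add the first such input and update $\Pi$. The successive residuals are orthogonal and have norm at most one. After normalization, each still has squared $S$-seminorm greater than $1/n$. By (4), there are fewer than $n$ steps. ∎

### B.3 Proof of Proposition 7

The two sums in (2) have means $\Pi w^*$ and $w^*-\Pi w^*$, and all their terms are independent. Each $j_s$ has variance at most $1/4$. By (4) and Proposition 6,
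$$\mathbb E\|\hat w-w^*\|_S^2\le\frac{\theta^2}4\sum_s\|b_s\|_S^2+\frac{W^2}{n}\max_i\|x_i-\Pi x_i\|_S^2\le\frac{R^2}{4n}+\frac{W^2}{n^2}.$$

Write $\sum_t\xi_t=\sum_ic_ix_i$ with integers satisfying $\sum_i|c_i|\le n$. Cauchy–Schwarz gives $\sum_s|j_s|\le\sqrt d\,R/\theta+d\le2n$. Retain the pivots and the observations with $c_i\ne0$, in sample order. There are at most $2n$ of them.

Encode an integer $z$ by a sign bit, $|z|$ ones, and a zero. For each retained observation, write a flag saying whether it is a pivot, followed by $c_i$. Then write $j_1,\dots,j_d$. The flags use at most $2n$ bits, the $c_i$ at most $5n$, and the $j_s$ at most $4n$. The decoder recovers the basis and $\Pi$ from the flagged inputs and evaluates (2). ∎

### B.4 The Upper Bound in Corollary 11

The derivative $\ell'(t)=p\operatorname{sign}(t)\min\{|t|,2\}^{p-1}$ is Hölder of order $\bar p-1$. Hence $\ell(t+u)\le\ell(t)+\ell'(t)u+C_p|u|^{\bar p}$. Unbiasedness and Jensen's inequality give
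$$\mathbb E\tilde L(\hat w)\le\tilde L(w^*)+C_p\left(\frac{R^2}{4n}+\frac{W^2}{n^2}\right)^{\bar p/2}.$$
For $n=\lceil CQ\rceil$, the expression in parentheses is at most $(1/(4C)+4A_p^2/C^2)\alpha^{2/\bar p}$. A sufficiently large $C=C(p)$ makes the last term at most $\alpha/2$. Choose an outcome as in Section 4.4. ∎

## Appendix C. Proof of the Symmetrization Statement

### C.1 Steering a Color with Few Positions

The following lemma says that, once two random words agree on a bounded set, a sparse modification usually gives them the same color.

**Lemma 12 (Color steering).** *For a finite set $\tau$, an integer $r$, and $\delta,\eta\in(0,\frac12]$, there is $K$ with the following property. For every finite $P$ and $F:\tau^P\to[r]$, there is $J\subseteq P$ with $|J|\le K$ for which the statement below holds.*

*Let $D\subseteq P$ contain the positions independently with a common probability at least $\delta$. Let $a,u$ be random words that agree on $J$, each uniform on $\tau^P$ conditionally on $D$. With probability at least $1-\eta$, some word $v$ agreeing with $u$ outside $D$ has $F(v)=F(a)$.*

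*Proof.* For a color $\gamma$, let $f_\gamma(u,E)$ indicate that some word agreeing with $u$ outside $E$ has color $\gamma$. This function is increasing in $E$. Let $\psi(z)$ be its mean when $u$ is uniform and $E$ independently contains each position with probability $z$. Differentiating gives Russo's formula,
$$\psi'(z)=\sum_{t\in P}\Pr\bigl(f_\gamma(u,E\setminus\{t\})\ne f_\gamma(u,E\cup\{t\})\bigr).$$
By the mean value theorem, $\psi'(z_\gamma)\le2/\delta$ for some $z_\gamma\in[\delta/2,\delta]$.

At this density, view $f_\gamma$ as a function on $(\tau\times\{0,1\})^P$. The function $f_\gamma(u,E\cup\{t\})$ depends on neither $u_t$ nor the membership of $t$ in $E$. So $\mathbb E\operatorname{Var}_tf_\gamma$ is at most the probability that it differs from $f_\gamma$, which is at most the $t$-th summand above. The total influence is thus at most $2/\delta$, and all atoms have mass at least $\delta/(2|\tau|)$.

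By E2, $f_\gamma$ differs with probability at most $\eta/(2r)$ from a function $g_\gamma$ of a set $J_\gamma$ of coordinates. The size of $J_\gamma$ is bounded in terms of $|\tau|,r,\delta,\eta$. Put $J=\bigcup_\gamma J_\gamma$.

Using independent randomness, thin $D$ to a set $E_\gamma$ of density $z_\gamma$. Both $(a,E_\gamma)$ and $(u,E_\gamma)$ have the product law just considered. With probability at least $1-\eta$, for every $\gamma$,
$$f_\gamma(u,E_\gamma)=g_\gamma(u,E_\gamma)=g_\gamma(a,E_\gamma)=f_\gamma(a,E_\gamma).$$
For $\gamma=F(a)$ the right side is one, and $E_\gamma\subseteq D$. ∎

### C.2 Proof of Proposition 8

List the orbits of $\mathcal A$ as $\tau_1,\tau_2,\dots$ in nondecreasing order of the number of nonzero entries. We prove by induction on $j$, for all $r$ and $\varepsilon$, that the proposition holds when constancy is required only on $\tau_1,\dots,\tau_j$. For $j=0$, use the identity encoding.

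Assume the claim for $j$. Call $\tau_1,\dots,\tau_j$ the *old* orbits, put $\tau=\tau_{j+1}$, and let $\mathcal B=\tau_1\cup\dots\cup\tau_{j+1}$. For $Y\in\tau$, define the local map $Z\mapsto Z\wedge Y$ by
$$(Z\wedge Y)_i=\begin{cases}Y_i,&Z_i=Y_i,\\0,&Z_i\ne Y_i.\end{cases}$$
Then $Y\wedge Y=Y$, and
$$Z\in\mathcal B\setminus\{Y\}\quad\Longrightarrow\quad Z\wedge Y\text{ lies in an old orbit}.\tag{5}$$
Indeed, $Z$ has no more nonzero entries than $Y$. If it agreed with all nonzero entries of $Y$, it would equal $Y$. So $Z\wedge Y$ has strictly fewer nonzero entries than $Y$.

Let $H$ be given by E1 for $\mathcal B$ and $r^{j+1}$ colors. Put
$$\delta=\frac{\varepsilon}{16H|\tau|},\qquad\eta=\frac1{4H|\mathcal B|^H}.$$
Take $K$ from Lemma 12 and a positive integer $T\ge4K|\mathcal B|^H/\varepsilon$. None of these parameters depends on the coloring.

*Step 1: make letters in each old orbit interchangeable.* Successively let $M_t$, for $t\in[T]$, be the length supplied by the induction hypothesis for defect $\varepsilon/2$ and
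$$r^{|\mathcal A|^{M_1+\dots+M_{t-1}+T-t}}$$
colors. Put $M_*=\prod_tM_t$ and $M=TM_*$. Given $c:\mathcal A^M\to[r]$, obtain a coloring of $\prod_t\mathcal A^{M_t}$ by repeating block $t$ exactly $M_*/M_t$ times.

Choose encodings $\Psi_t:\mathcal A\to\mathcal A^{M_t}$ in the order $t=T,\dots,1$. At stage $t$, color a word of $\mathcal A^{M_t}$ by the list of its colors in all contexts. A context consists of arbitrary words in the earlier blocks and words $\Psi_s(Z_s)$, $Z_s\in\mathcal A$, in the later blocks. The induction hypothesis applies to this coloring and supplies $\Psi_t$.

Let $c'(Z_1,\dots,Z_T)$ be the color of $(\Psi_1(Z_1),\dots,\Psi_T(Z_T))$. By construction,

> $(*)$ replacing a letter in an old orbit by another letter of that orbit never changes $c'$.

It now suffices to find an encoding $(\phi_1,\dots,\phi_T)$ of defect at most $\varepsilon/2$ that makes $c'$ constant on each of $\tau_1,\dots,\tau_{j+1}$. The repeated blocks $\Psi_t\circ\phi_t$ then form the required encoding. They have equal length, and composition preserves locality and faithfulness, so the total defect is at most $\varepsilon$.

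*Step 2: reserve positions for each letter of the new orbit.* Independently assign each position $t\in[T]$ to one *cell* $(h,Y)\in[H]\times\tau$, with probability $\delta$ for each cell. With the remaining probability, call $t$ a *main* position. Independently draw uniform $a\in\tau^T$ and $\sigma\in\Gamma^T$.

For $w\in\mathcal B^H$, let $P_w$ consist of the main positions and the cells $(h,Y)$ with $w_h=Y$. Define a reference word by
$$a^w_t=\begin{cases}a_t,&t\in P_w,\\ w_h\wedge Y,&t\notin P_w\text{ lies in cell }(h,Y).\end{cases}$$
For $v\in\tau^{P_w}$, let $F_w(v)$ be the $c'$-color of $a^w$ after its letters on $P_w$ are replaced by $v$. This function depends only on the *view of $w$*, meaning the set $P_w$ and the cell assignments outside it. Choose $J_w$ from Lemma 12 by a fixed rule depending only on $F_w$.

Let $P^*$ be the set of main positions outside $\bigcup_wJ_w$. For $Y\in\tau$, put
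$$u^Y_t=\begin{cases}\sigma_tY,&t\in P^*,\\a_t,&t\notin P^*.\end{cases}$$
Given all cell assignments, each of $a$ and $u^Y$ is uniform on $\tau^T$. They agree on every $J_w$.

Fix $w$ and $h$ with $w_h=Y\in\tau$, and condition on the view of $w$. The positions of $P_w$ then belong to cell $(h,Y)$ independently, with a common probability at least $\delta$. By Lemma 12, with probability at least $1-\eta$,

> $(**)$ the word $u^Y|_{P_w}$ can be changed within cell $(h,Y)$ to a word $v$ with $F_w(v)=c'(a^w)$.

A union bound gives $(**)$ for all such $(w,h)$ with probability at least $3/4$. By Markov's inequality, the cells contain at most $\varepsilon T/4$ positions with probability at least $3/4$. Fix an outcome with both properties. Since $|\bigcup_wJ_w|\le\varepsilon T/4$, we have $|P^*|\ge(1-\varepsilon/2)T$.

*Step 3: make the reference colors agree.* For $s\le j$, let $\chi_s(w)$ be the $c'$-color of $a^w$ after every letter on $P^*$ is replaced by a fixed element of $\tau_s$. Apply E1 to
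$$w\mapsto\bigl(\chi_1(w),\dots,\chi_j(w),c'(a^w)\bigr).$$
This gives a monochromatic line $w(\cdot)$. Fix an active coordinate $h_0$. For each $Y\in\tau$, let $v^Y$ be the word supplied by $(**)$ for $(w(Y),h_0)$.

Define the local maps as follows.

- For $t\in P^*$, put $\phi_t(Z)=\sigma_tZ$.
- For $t$ in a cell $(h,Y)$ with $h$ active, choose $\pi_t\in\Gamma$ with $\pi_tY=v^Y_t$, and put $\phi_t(Z)=\pi_t(Z\wedge Y)$.
- At every other position, $a_t^{w(Z)}$ is the same for all $Z\in\mathcal B$. Let $\phi_t$ be this constant.

Every position of $P^*$ is faithful, so the defect is at most $\varepsilon/2$.

*Step 4: verify constancy.* Let $Z\in\mathcal B$. In each active cell $(h,Y)$ with $Y\ne Z$, statements (5) and $(*)$ let us replace $\pi_t(Z\wedge Y)$ by $Z\wedge Y=a_t^{w(Z)}$ without changing the color.

If $Z\in\tau_s$ with $s\le j$, this covers all active cells. By $(*)$, we may also replace the letters on $P^*$ by the fixed element of $\tau_s$. The color is therefore $\chi_s(w(Z))$.

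If $Z\in\tau$, the resulting word equals $v^Z$ on $P_{w(Z)}$ and $a^{w(Z)}$ elsewhere. Its color is $F_{w(Z)}(v^Z)=c'(a^{w(Z)})$.

Each of these quantities is constant along the line. This completes the induction. ∎

## Appendix D. Proofs of the Lower-Bound Propositions

### D.1 Proof of Proposition 9

Choose a rational $\beta'\in[20\alpha/R,30\alpha/R]$, and put $\beta=\sin(\pi\beta'/2)\le50\alpha/R$.

*Realize all instances by sign vectors.* For an instance $\iota=(G,y)$, the matrix
$$\begin{pmatrix}1&\beta y^\top\\ \beta y&G\end{pmatrix}$$
is positive semidefinite, because $G\succeq\beta^2yy^\top$. Let $\nu_\iota$ be the law of the signs $(s_0,\dots,s_m)$ of a centered Gaussian vector with this covariance. These laws have two properties.

1. By E3, $\mathbb E_{\nu_\iota}s_0s_i=\beta'y_i$.
2. Instances with the same principal submatrix on $J\subseteq[m]$ have the same marginal law on $J$.

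Together with nonnegativity and normalization, these are finitely many rational linear constraints on the probabilities. They are feasible, so they have a rational solution. Replace the laws by such a solution, with common denominator $n$.

List $n$ sign patterns with the frequencies prescribed by $\nu_\iota$, and scale by $n^{-1/2}$. This gives unit vectors $v_0^\iota,\dots,v_m^\iota\in\{\pm n^{-1/2}\}^n$ with $\langle v_0^\iota,v_i^\iota\rangle=\beta'y_i$. By property 2, if two instances have the same submatrix on $J$, a single coordinate permutation carries the vectors indexed by $J$ in one instance to those in the other.

*Symmetrize the decoder.* Let $\Lambda=\{\pm n^{-1/2}\}^n\cup\{0\}$, with $\Gamma$ the group of coordinate permutations. For any $M$, identify $\mathbb R^{nM}$ with a subspace of $\mathbb H$. A word $(Z_1,\dots,Z_M)\in\mathcal A^M$ defines inputs
$$x_i=M^{-1/2}\bigl((Z_1)_i,\dots,(Z_M)_i\bigr)\in\mathcal X .$$
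Color the word by the list of all values
$$\rho\bigl(((x_i,y_i))_{i\in I},B\bigr)(x_j),$$
each rounded within $\alpha/A_p$ to a fixed finite subset of $[-1,1]$. The list ranges over index codes, labels in $\{-1,0,1\}$ on $I$, and $j\in[m]$. If $\rho$ is undefined on a code, extend it by zero.

The number of colors does not depend on $M$. Proposition 8 therefore supplies $M$ and an encoding $\Phi$ of defect at most $1/2$. Put $V^\iota=(v_1^\iota,\dots,v_m^\iota)$. Let $S^\iota$ be the sample with labels $y$ and the inputs defined by $\Phi(V^\iota)$. Define $h_{I,B,j}$ to be the rounded prediction on this sample.

This is a Gram decoder. Suppose that $\iota$ and $\iota'$ have the same labels on $I$ and the same submatrix on $J=I\cup\{j\}$. Then $V^{\iota'}$ agrees on $J$ with $\sigma V^\iota$ for some $\sigma\in\Gamma$. By locality, $\Phi(V^{\iota'})$ and $\Phi(\sigma V^\iota)$ define the same inputs on $J$. By invariance, $\Phi(\sigma V^\iota)$ and $\Phi(V^\iota)$ have the same color. The two rounded predictions are thus equal.

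*Preserve a good comparator.* Let $w_1\in\mathbb R^{nM}$ have block $M^{-1/2}\sigma_tv_0^\iota$ at each faithful position $t$, and zero blocks elsewhere. If $\varphi\ge1/2$ is the faithful fraction, then $\|w_1\|\le1$ and $\langle w_1,x_i\rangle=\varphi\beta'y_i$.

The vector $w=10\alpha w_1/(\varphi\beta')$ has norm at most $R$ and predicts $10\alpha y_i$. Consequently,
$$\operatorname{opt}_p(S^\iota)\le\frac{1-10\alpha}m\sum_j|y_j|.$$
The scheme's code for $S^\iota$ adds at most $\alpha$ to this loss, and rounding adds at most another $\alpha$. ∎

### D.2 The Value of a Weak Signal

**Lemma 13.** *Let $y$ be uniform on $\{-1,0,1\}$. Given $y$, let $o\sim N(y\mu,\Sigma)$, where $\Sigma\succ0$ and $s=(\mu^\top\Sigma^{-1}\mu)^{1/2}\le1$. Put $\kappa=\bar p/(\bar p-1)$. Every measurable $[-1,1]$-valued function $h$ satisfies*
$$\mathbb E|h(o)-y|^p\ge\tfrac23-C_ps^\kappa .$$

*Proof.* Write $\mu^\top\Sigma^{-1}o=ys^2+sg$, with $g$ standard Gaussian. The posterior probability $\pi_z$ of label $z$ is proportional to $\exp(z\mu^\top\Sigma^{-1}o-z^2s^2/2)$. Each exponent has absolute value at most $a=s(|g|+2)$.

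Put $\Delta=\sum_z|\pi_z-\frac13|$. If $a\le1$, then $\Delta\le e^{2a}-1\le7a$. Otherwise $\Delta\le2\le7a$. Hence $\mathbb E\Delta^\kappa=O_p(s^\kappa)$.

For $u\in[-1,1]$,
$$\sum_z\bigl(|u-z|^p-|z|^p\bigr)=|u|^p+(1+u)^p+(1-u)^p-2\ge|u|^{\bar p}.$$
For $p\le2$ this follows from convexity. For $p\ge2$, use $(1+u)^p+(1-u)^p\ge2(1+u^2)^{p/2}$. Each term of the sum has absolute value at most $A_p|u|$, so
$$\sum_z\pi_z\bigl(|u-z|^p-|z|^p\bigr)\ge\tfrac13|u|^{\bar p}-A_p|u|\Delta .$$
The right side is negative only if $|u|<(3A_p\Delta)^{1/(\bar p-1)}$. It is therefore at least $-O_p(\Delta^\kappa)$. Set $u=h(o)$, take expectations, and use $\mathbb E|y|^p=2/3$. ∎

### D.3 Proof of Proposition 10

Take $c_p\le1$ and $\alpha_p\le1/100$, so that $k\le Q$ and $\beta\le1/2$. Below, $o(1)$ tends to zero with $\alpha$, uniformly in $R,k,b$.

*A random instance.* Put $D=\lceil64(k+1)\ln(m+1)\rceil$. Draw independent $z_i\sim N(0,\mathrm{Id}_D/(4D))$ and independent uniform $y_i\in\{-1,0,1\}$. Set $G_{ii}=1$. For $i\ne j$, obtain $G_{ij}$ by rounding
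$$\langle z_i,z_j\rangle+\beta^2y_iy_j$$
down to a multiple of $1/(4m)$.

By E3, all $\|z_i\|^2\le1/2$ except with probability $me^{-D/8}=o(1)$. On this event, $G-\beta^2yy^\top$ is the Gram matrix of the $z_i$ plus a symmetric error matrix. The latter has diagonal entries at least $1/4$ and other entries of absolute value at most $1/(4m)$. It is diagonally dominant, so $(G,y)$ is an instance.

For $J\subseteq[m]$, let $Z_J$ have rows $(z_i)_{i\in J}$. Call $J$ *regular* if it is empty or $Z_JZ_J^\top\succeq\mathrm{Id}/16$. Apply E3 with $t=\sqrt D/4$, noting that $\sqrt k\le\sqrt D/4$. All sets of size at most $k$ are regular except with probability $(m+1)^ke^{-D/32}=o(1)$.

*One index code.* Extend the Gram decoder by zero to arguments that occur in no instance. Its arguments take countably many values, so all predictions are measurable. Fix $(I,B)$, let $J$ be the set of indices in $I$, and condition on values of $(z_i,y_i)_{i\in J}$ for which $J$ is regular.

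For $j\notin J$, the prediction is now a function of
$$o_j=Z_Jz_j+\beta^2y_jy_J .$$
The pairs $(o_j,y_j)$ are independent. They have the form in Lemma 13, with $\mu=\beta^2y_J$ and $\Sigma=Z_JZ_J^\top/(4D)\succeq\mathrm{Id}/(64D)$. For universal $C,C'$,
$$s\le8\beta^2\sqrt{Dk}\le Ck\sqrt{\ln(Q+b)}\,\frac{\alpha^2}{R^2}\le C'c_p\,\alpha^{1/\kappa}.$$
When $J$ is empty, there is no observation and the lemma applies with $s=0$. For sufficiently small $c_p$, each of these losses has conditional mean at least $\frac23-\alpha$.

The losses lie in $[0,2^p]$, and $k\le m\alpha$. By Hoeffding's inequality, their sum is at least
$$(m-k)\left(\tfrac23-\alpha\right)-m\alpha\ge m\left(\tfrac23-3\alpha\right)$$
except with conditional probability $\exp(-2m\alpha^2/4^p)$.

*All index codes.* There are at most $(m+1)^k2^{b+1}$ index codes. The logarithm of this number is $O((Q+b)\ln(Q+b))$. Since $Q\ge\alpha^{-3/2}$, we have $m\alpha^2\ge(Q+b)^2$. Thus the probability that some code with a regular index set has loss below $\frac23-3\alpha$ is $o(1)$.

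Finally, $m^{-1}\sum_j|y_j|\le\frac23+\alpha$ except with probability $e^{-2m\alpha^2}=o(1)$. For small $\alpha_p$, all the required events occur together. ∎

## Appendix E. Finite Dimension and General Classes

### E.1 Proof of Theorem 2

Let $w$ minimize the empirical squared loss over $\|w\|\le R$, and put $n=\lceil16R^2/\alpha\rceil$. By E4, generate $\xi_1,\dots,\xi_n\in\{\pm1\}^N$ whose $nN$ entries are four-wise independent. Given these vectors, independently round $\langle w,\xi_t\rangle/R$ to a neighboring integer $c_t$, preserving its mean. Put
$$\hat w=\frac Rn\sum_tc_t\xi_t .$$

For $\|x\|\le1$, the variables $\langle w,\xi_t\rangle\langle x,\xi_t\rangle$ are uncorrelated, with mean $\langle w,x\rangle$ and second moment at most $3R^2$. Rounding adds variance at most $R^2/(4n)$ to $\langle\hat w,x\rangle$. The expected loss of $\hat w$ is therefore at most $\operatorname{opt}_2(S)+4R^2/n\le\operatorname{opt}_2(S)+\alpha/4$.

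The variables $\langle w,\xi_t\rangle^2/R^2$ are also uncorrelated, with means at most one and variances at most three. By Chebyshev's inequality, their sum is at most $2n$ with probability at least $1-3/n$. On that event, $\sum_t|c_t|\le3n$. Since loss is nonnegative and $\operatorname{opt}_2(S)\le1$, some outcome in this event has loss at most
$$\frac{\operatorname{opt}_2(S)+\alpha/4}{1-3\alpha/16}\le\operatorname{opt}_2(S)+\alpha .$$
Store its seed and its integers, encoded as in Appendix B.3, and clip the reconstruction. This uses $O(\log(nN))+5n$ bits. ∎

### E.2 Proof of Theorem 3

If the samples use $d$ fixed inputs with two possible labels at each, there are at most $(2d+3)^k$ codes of size at most $k$. Indeed, each code is a padded string over the $2d$ observations, two bit values, and a blank.

*Part 1.* Assume $d\ge1$, put $\gamma=4\alpha$, and take a $\gamma$-shattered set with thresholds $r_i$. The range assumption gives $\gamma\le\frac12$ and $|r_i|\le\frac12-\gamma$. Use labels $y_i=r_i+\epsilon_i/2$ with uniform independent signs. The function realizing $\epsilon$ satisfies $\gamma\le\epsilon_i(f(x_i)-r_i)\le1-\gamma$. Thus $\operatorname{opt}_2(S)\le(\frac12-\gamma)^2\le\frac14-2\alpha$.

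Fix a reconstruction with values $r_i+v_i$, and put $V=d^{-1}\sum_iv_i^2$. Its loss is at most $\frac14-\alpha$ only if $d^{-1}\sum_i\epsilon_iv_i\ge\alpha+V$. This is impossible for $V=0$. Otherwise its probability is at most
$$\exp\bigl(-d(\alpha+V)^2/(2V)\bigr)\le e^{-2\alpha d}.$$
Every sign pattern needs a successful code, so $(2d+3)^k\ge e^{2\alpha d}$.

*Part 2.* For $t\le\frac12$, a set is $t$-shattered exactly when it is $2t$-separated in the metric $\|\cdot\|_\infty^s$. Necessity follows by comparing two opposite patterns on a pair of points. Sufficiency follows by Lipschitz extension of the values $\pm t$ and clipping. The dimension is therefore $\Theta(t^{-q})$, and Part 1 gives the lower bound.

For the upper bound, choose $f$ with loss within $\alpha/4$ of the infimum. Let $l_0$ be least with $2^{-l_0s}\le\alpha/16$. Replace $f$ on each dyadic cube of depth $l_0$ by its value at the center. The resulting function $\bar f$ has loss at most $\operatorname{opt}_2(S)+\alpha/2$. Telescoping over depths gives $\bar f=\sum_Ua_U\mathbf 1_U$, where $|a_U|\le2^{-ls}$ for a cube $U$ of depth $l\le l_0$.

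For such a cube, put $\theta_U=\alpha2^{ls}/(2(l_0+1))$. Then
$$\sum_U\frac{|a_U|}{\theta_U}\le n:=\left\lceil\frac{2(l_0+1)}\alpha\sum_{l=0}^{l_0}2^{l(N-2s)}\right\rceil=O\bigl(\alpha^{-(q-1)}\log^2(2/\alpha)\bigr).$$
Draw $n$ independent functions. Each equals $\operatorname{sign}(a_U)\theta_U\mathbf 1_U$ with probability $|a_U|/(n\theta_U)$, and zero with the remaining probability. Their sum has mean $\bar f$. Its variance at any $x$ is at most $\sum_{U\ni x}|a_U|\theta_U\le\alpha/2$. Some outcome therefore has excess loss at most $\alpha$. Each summand takes $O(\log(2/\alpha))$ bits, and the decoder clips the sum.

*Part 3.* For $l\ge1$, put $\gamma_l=2^{-l}$ and $d_l=\lceil\gamma_l^{-\omega}\rceil$. Take disjoint sets $X_l$ of size $m_l=256d_l/\gamma_l^2$. By Hoeffding's inequality and a union bound, there is $Y_l\subseteq\{\pm1\}^{X_l}$ of size $2^{d_l}$ whose distinct members have normalized inner product at most $\gamma_l/8$. Let $\mathcal C$ consist of all functions $\gamma_ly$ with $l\ge1$ and $y\in Y_l$, extended by zero.

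The functions with $\gamma_l<t$ differ everywhere by less than $2t$. Together they realize at most one pattern on a $t$-shattered set. Counting the other functions gives $\operatorname{fat}(\mathcal C,t)=O(t^{-\omega})$. By E5, $\mathsf K(\mathcal C,\alpha)=\widetilde O(\alpha^{-\omega})$.

For the reverse bound, choose $l$ with $2\alpha\le\gamma_l<4\alpha$, and label $X_l$ by $y\in Y_l$. The optimal loss is at most $1-2\alpha$. In the normalized inner product, a successful reconstruction $h$ is nonzero and satisfies
$$2\langle h,y\rangle\ge\alpha+\|h\|^2\ge2\sqrt\alpha\,\|h\|.$$
If the same $h$ succeeds for $n$ members of $Y_l$, summing and applying Cauchy–Schwarz gives $n^2\alpha\le n+n^2\alpha/2$. Thus $n\le2/\alpha$. It follows that $(2m_l+3)^k\ge\alpha2^{d_l-1}$, so $k=\Omega(\alpha^{-\omega}/\log(1/\alpha))$.

Finally, take the union of $\mathcal C$ and the Hölder class with $N=1$ and $s=1/q$, on disjoint domains and extended by zero. On a shattered set of size $d$, one of the two classes realizes at least half of the patterns. By the Sauer–Shelah lemma, that class shatters at least $(d-1)/2$ points. The union therefore has dimension $\Theta(t^{-q})$.

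Every scheme for the union is a scheme for $\mathcal C$, which gives the lower bound. For the upper bound, one extra bit selects the better of the two schemes. Since $\omega\ge q-1$, the size is $\widetilde\Theta(\alpha^{-\omega})$. ∎
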